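# A SHARP SMOOTHNESS CONDITION FOR THE LOCAL CONVERGENCE OF LEAST-CHANGE NEWTON TYPE METHODS FOR VARIATIONAL INEQUALITIES AND NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans proved that Newton type methods converge superlinearly near a semi-stable and hemi-stable solution of a variational inequality. For Newton's method he needs a continuous Jacobian, and for least-change quasi-Newton methods a Lipschitz one. We determine how much smoothness the latter methods need. Let $\omega$ be a concave modulus of continuity of the Jacobian at the solution. If
$$\int_0 \frac{\omega(t)^2}{t\,\log(1/\omega(t))}\,dt<\infty,$$
the methods converge superlinearly, provided the initial point and matrix are accurate enough and the steps are localized. For every $\omega$ violating this condition we construct a strongly convex problem in two variables, with modulus $O(\omega)$, on which the Broyden and PSB methods break down from points arbitrarily close to the solution, even with an exact initial matrix. We then give a secant method that converges locally and superlinearly, under the same stability hypotheses, when the mapping is merely differentiable at the solution. It uses one function value per iteration but a growing number of subproblems. Finally, the integral condition is shown to be exact for successive quadratic programming with Broyden or PSB updates, under the weak second-order sufficient condition and uniqueness of the multiplier.

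**Running head:** Smoothness and Newton type methods

**Key words:** Variational inequalities, quasi-Newton methods, modulus of continuity, successive quadratic programming, superlinear convergence.

**AMS subject classification:** Primary 90C53, secondary 65K15, 90C55.

## 1. Introduction

The local theory of Newton type methods for variational inequalities began with Josephy [12], who assumed strong regularity. Bonnans [2] replaced this assumption by two weaker ones, semi-stability and hemi-stability. His local convergence theorem has two forms. With exact Jacobians, continuous differentiability suffices [2, Theorem 2.2]. With least-change updates such as Broyden's, the Jacobian is assumed to be Lipschitz [2, Theorem 2.3], and a Lipschitz estimate is also used for optimality systems [2, Theorem 5.3].

Later work has mostly concerned the constraints and the stability hypotheses. Fernández, Izmailov and Solodov [8] removed the constraint qualification from the characterization of primal superlinear convergence. Mohammadi, Mordukhovich and Sarabi [15] treated nonpolyhedral sets, and Sarabi [18] composite problems. Aragón Artacho et al. [1] studied Broyden's update under metric regularity. Cibulka, Dontchev and Kruger [5] showed that the Dennis–Moré condition [6] implies superlinear convergence under differentiability at the solution alone. See also [11] and the recent account in [16].

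To prove that an update satisfies the Dennis–Moré condition, the results we know assume more than continuity of the Jacobian, even for equations. Hölder continuity at the solution is assumed in [3, 7]. Byrd and Nocedal [4] assume summable secant errors, which is what the Dini condition $\int_0\omega(t)\,dt/t<\infty$ provides. The explicit rates of [14, 17] use Lipschitz or self-concordance type hypotheses. To our knowledge it has not been settled whether continuity alone is enough.

The first part of this paper answers this question and locates the threshold. Theorem 2.1 proves local superlinear convergence under the integral condition of the abstract. It covers all the updates of [2], and also BFGS when the Jacobian is symmetric and positive definite. Theorem 3.1 shows that for the Broyden and PSB updates the condition cannot be weakened at all. For example, $\omega(t)=(\log 1/t)^{-\beta}$ is admissible exactly when $\beta>1/2$, whereas the Dini condition needs $\beta>1$.

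The positive result starts from the projection argument of Grzegórski [10] and Bonnans, and keeps track of squared errors as in [14, 17]. The additional observation is that an update can damage the matrix only at a step which reduces the error by a factor $O(\omega)$. Such steps are therefore sparse on a logarithmic scale, and this produces the logarithm in the integral.

In the second part we show that the obstruction lies in the updates and not in the secant information. Theorem 4.1 obtains the superlinear convergence of [2, Theorem 2.2] with differentiability at a single point, and with no derivative other than an initial approximation. Section 5 carries the threshold over to nonlinear programming, without strict complementarity or linear independence of the active gradients. The two stability hypotheses of [2] are kept throughout.

## 2. Least-change methods for variational inequalities

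Let $K\subset\mathbb R^q$ be closed and convex, let $N(z)$ be its normal cone at $z$ (empty if $z\notin K$), and let $\varphi:\mathbb R^q\to\mathbb R^q$. We consider
$$\varphi(z)+N(z)\ni0. \tag{2.1}$$
We fix a solution $\bar z$ at which $\varphi$ is differentiable and put $J:=\varphi'(\bar z)$. Vectors carry the Euclidean norm and matrices the operator norm. The letter $C$ denotes constants whose value may change. The Newton type subproblem at $z$ with matrix $M$ is
$$\varphi(z)+Md+N(z+d)\ni0. \tag{2.2}$$

**DEFINITION 2.1** (Bonnans [2]). *The solution $\bar z$ is semi-stable if there are $c_1,c_2>0$ such that $\varphi(z)+N(z)\ni\delta$ and $\|z-\bar z\|\le c_1$ imply $\|z-\bar z\|\le c_2\|\delta\|$. It is hemi-stable if, for each $\alpha>0$, problem (2.2) has a solution with $\|z+d-\bar z\|\le\alpha$ whenever $(z,M)$ is close enough to $(\bar z,J)$.*

As in [2], steps are localized by a radius $r>0$.

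**Algorithm 1.**

0) Choose $z^0$ and $M^0$; set $k\leftarrow0$.

1) If $z^k$ solves (2.1), stop. Otherwise take any solution $s^k$ of (2.2) for $(z^k,M^k)$ with $\|s^k\|\le r$. Put $z^{k+1}:=z^k+s^k$ and $y^k:=\varphi(z^{k+1})-\varphi(z^k)$.

2) Choose $M^{k+1}$, increase $k$, and return to 1).

We write $t_k:=\|z^k-\bar z\|$. Superlinear convergence means $t_{k+1}/t_k\to0$. If the algorithm stops at $\bar z$, all assertions are understood up to that index. Set
$$\eta(t):=\sup\left\{\frac{\|\varphi(z)-\varphi(\bar z)-J(z-\bar z)\|}{\|z-\bar z\|}\ ;\ 0<\|z-\bar z\|\le t\right\},$$
so that $\eta(t)\to0$ as $t\to0$. The first lemma is essentially contained in [2, 5].

**LEMMA 2.1.** *Let $\bar z$ be semi-stable and hemi-stable. For each small $r>0$ there is $\varepsilon_0\in(0,1/(12c_2)]$ with the following property. If $t:=\|z-\bar z\|\le\varepsilon_0$ and $\|M-J\|\le\varepsilon_0$, then (2.2) has a solution with $\|d\|\le r$. For every such solution, $t^+:=\|z+d-\bar z\|$ satisfies $t^+\le t/2$ and*
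$$t^+\le c_2\|\varphi(z+d)-\varphi(z)-Md\|, \tag{2.3}$$
$$t^+\le 2c_2\big(\|(M-J)d\|+\eta(t)t\big). \tag{2.4}$$

*Proof.* Take $r$ with $2r\le c_1$ and $c_2\eta(2r)\le1/2$, and take $\varepsilon_0\le r/2$. Hemi-stability with $\alpha=r/2$ gives existence when $\varepsilon_0$ is small.

Every solution with $\|d\|\le r$ has $t^+\le2r$ and
$$\varphi(z+d)+N(z+d)\ni\varphi(z+d)-\varphi(z)-Md.$$
Semi-stability gives (2.3). The right-hand side of (2.3) is at most $c_2(\|(M-J)d\|+\eta(t)t)+t^+/2$, whence (2.4). If $\varepsilon_0$ and $\eta(\varepsilon_0)$ are at most $1/(12c_2)$, then (2.4) gives $t^+\le(t+t^+)/6+t/6$. Hence $t^+\le t/2$. □

We now describe the updates. Let $\mathcal M$ be a linear space of matrices with a scalar product. Let $\mathcal K\subset\mathcal M$ be a closed convex set containing $\varphi'(z)$ for $z$ near $\bar z$. Let $h:\mathcal M\to\mathbb R\cup\{+\infty\}$ be convex, and of class $C^2$ near $J$ with a positive definite Hessian. Put
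$$D(X,Y):=h(X)-h(Y)-\langle\nabla h(Y),X-Y\rangle .$$
The *least-change update* is
$$M^{k+1}:=\operatorname{argmin}\{D(M,M^k)\ ;\ M\in\mathcal K,\ Ms^k=y^k\}. \tag{2.5}$$

When $h$ is half the squared norm associated with the scalar product, these are the updates of [2, 10]. For the Frobenius norm we get Broyden's update if $\mathcal K$ consists of all matrices, and the PSB update if $\mathcal K$ consists of the symmetric ones. On symmetric matrices, with $J$ positive definite, $h=-\log\det$ gives BFGS (Fletcher [9]). General functions $h$ appear in [13].

**LEMMA 2.2.** *Put $V(M):=D(J,M)$. There are $\varepsilon_1,c,C>0$ with the following property. Let $S\subset\mathcal M$ be closed and convex, and let $M\in\mathcal M$ and $\psi\in S$ be within $\varepsilon_1$ of $J$. Then $D(\cdot,M)$ has a unique minimizer $M^+$ on $S$. Moreover $V(M)\le C\|M-J\|^2$ and*
$$c\|M^+-J\|^2\le V(M^+)\le V(M)-c\|M^+-M\|^2+C\|M^+-M\|\,\|\psi-J\|. \tag{2.6}$$

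*Proof.* On a ball of some radius $2\beta$ around $J$, the gradient $\nabla h$ is Lipschitz, $h$ is strictly convex, and
$$c\|X-Y\|^2\le D(X,Y)\le C\|X-Y\|^2 .$$
For small $\varepsilon_1$ we have $D(\psi,M)<c\beta^2$. By convexity, $D(X,M)\ge c\beta^2$ whenever $\|X-M\|\ge\beta$. Hence $M^+$ exists, is unique, and lies inside the ball.

Put $G:=\nabla h(M^+)-\nabla h(M)$. Optimality gives $\langle G,\psi-M^+\rangle\ge0$. Expanding the definition of $D$, we obtain
$$V(M^+)=V(M)-D(M^+,M)-\langle G,J-M^+\rangle\le V(M)-D(M^+,M)+\langle G,\psi-J\rangle .$$
This implies (2.6). □

**DEFINITION 2.2.** *A modulus is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ that vanishes at $0$ and only there. For $t$ so small that $\omega(t)\le1/3$, we put*
$$\Omega(t):=\omega(t)^2+\int_0^t\frac{\omega(s)^2}{s\,\log(1/\omega(s))}\,ds .$$
*The modulus is admissible if this integral is finite.*

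Concavity gives $\omega(\kappa t)\le\kappa\,\omega(t)$ for $\kappa\ge1$, and $t=O(\omega(t))$ near $0$. If $\omega$ is admissible, then $\Omega(t)\to0$ as $t\to0$.

**THEOREM 2.1.** *Let $\bar z$ be semi-stable and hemi-stable. Assume that $\varphi$ is $C^1$ near $\bar z$ and that*
$$\|\varphi'(z)-J\|=O(\omega(\|z-\bar z\|)) \tag{2.7}$$
*for an admissible modulus $\omega$. Consider Algorithm 1 with the update (2.5). There is $C>0$ such that, for each small $r>0$, some $\varepsilon>0$ has the following property. If $M^0\in\mathcal M$ and $t_0+\|M^0-J\|\le\varepsilon$, then:*

(i) *All steps and updates exist.*

(ii) *However the steps are selected,*
$$\sum_k\left(\frac{t_{k+1}}{t_k}\right)^2\le\Gamma:=C\big(\|M^0-J\|^2+\Omega(t_0)\big).$$
*In particular $z^k\to\bar z$ superlinearly, and $t_k\le(\Gamma/k)^{k/2}\,t_0$ for $k\ge1$.*

*Proof.* Put $\varepsilon_2:=\min(\varepsilon_0,\varepsilon_1)$. Suppose that the iterates up to index $k$ exist and that $\|M^i-J\|\le\varepsilon_2$ for $i\le k$. By Lemma 2.1, step $k$ exists and $t_{i+1}\le t_i/2$ for $i\le k$.

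The matrix
$$\psi^k:=\int_0^1\varphi'(z^k+\sigma s^k)\,d\sigma$$
is feasible in (2.5), and $\|\psi^k-J\|\le C\omega(t_k)$. For small $\varepsilon$, Lemma 2.2 therefore shows that $M^{k+1}$ exists. With $V_k:=V(M^k)$ and $\delta_k:=\|M^{k+1}-M^k\|$, it also gives
$$V_{k+1}\le V_k-c\,\delta_k^2+C\delta_k\,\omega(t_k). \tag{2.8}$$
Since $y^k-M^ks^k=(M^{k+1}-M^k)s^k$ and $\|s^k\|\le3t_k/2$, inequality (2.3) gives $t_{k+1}\le C\delta_kt_k$.

The same estimates hold at all earlier indices. Lemma 2.3 below and (2.6) now yield
$$\|M^{k+1}-J\|^2+\sum_{i\le k}(t_{i+1}/t_i)^2\le C\big(\|M^0-J\|^2+\Omega(t_0)\big),$$
with $C$ independent of $k$. For small $\varepsilon$ the right-hand side is at most $\varepsilon_2^2$, so the induction continues. The bound on $t_k$ follows from the inequality between the arithmetic and geometric means. □

**LEMMA 2.3.** *Let $\omega$ be admissible and let $c,C>0$. There are $\bar t,C'>0$ with the following property. Let $t_k,V_k,\delta_k$ be nonnegative, with $t_0\le\bar t$. Suppose that for $k<m$ we have $t_k>0$, inequality (2.8), and*
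$$t_{k+1}\le t_k,\qquad t_{k+1}\le C(\delta_k+\omega(t_k))\,t_k. \tag{2.9}$$
*Then*
$$V_m+\sum_{k<m}\Big(\delta_k^2+(t_{k+1}/t_k)^2\Big)\le C'\big(V_0+\Omega(t_0)\big).$$

*Proof.* Put $\kappa:=2C/c$, and call $k<m$ *exceptional* if $\delta_k<\kappa\,\omega(t_k)$. At any other index, (2.8) gives $V_{k+1}\le V_k-c\delta_k^2/2$, and (2.9) gives $t_{k+1}/t_k\le C(1+1/\kappa)\delta_k$. At an exceptional index, the three numbers $V_{k+1}-V_k$, $\delta_k^2$ and $(t_{k+1}/t_k)^2$ are bounded above by a constant times $\omega(t_k)^2$. It thus suffices to bound the sum of $\omega(t_k)^2$ over the exceptional indices.

Let $\tau_0,\tau_1,\dots$ be the values of $t_k$ at these indices, in order, and put $w_i:=\omega(\tau_i)$. For small $\bar t$ we have $w_i\le1/3$ and, by (2.9),
$$\tau_{i+1}\le C(\kappa+1)\,w_i\tau_i\le w_i^{1/2}\tau_i .$$
The function $w\mapsto w^2/\log(1/w)$ increases on $(0,1)$. Hence
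$$I_i:=\int_{\tau_{i+1}}^{\tau_i}\frac{\omega(s)^2\,ds}{s\log(1/\omega(s))}\ \ge\ \frac{w_{i+1}^2}{\log(1/w_{i+1})}\cdot\frac12\log\frac1{w_i}.$$
If $w_{i+1}\ge w_i^2$, this gives $w_{i+1}^2\le4I_i$. Otherwise $w_{i+1}^2\le w_i^4\le w_i^2/4$. In both cases $w_{i+1}^2\le4I_i+w_i^2/4$. Summing, we get
$$\tfrac34\sum_iw_i^2\le w_0^2+4\sum_iI_i\le4\,\Omega(t_0).\qquad\square$$

**REMARK 2.1.** Every Hölder or Dini modulus is admissible. So is the modulus given near $0$ by
$$\omega(t)=(\log1/t)^{-1/2}(\log\log1/t)^{-\gamma},\qquad\gamma>0,$$
although $\int_0\omega(t)^2dt/t=\infty$ when $\gamma\le1/2$. For $\gamma=0$ it is not admissible. Note also that the bound $(\Gamma/k)^{k/2}$, known for Broyden's method on equations with a Lipschitz Jacobian [14], keeps its form for every admissible modulus.

## 3. Necessity of the integral condition

In this section $K=\mathbb R^2$. Then (2.1) is an equation, and both stability hypotheses hold when $J$ is invertible.

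**THEOREM 3.1.** *Let $\omega$ be a modulus that is not admissible. There is a strongly convex function $f\in C^2(\mathbb R^2)$, minimal at $0$, with*
$$\|\nabla^2f(z)-\nabla^2f(z')\|\le C\,\omega(\|z-z'\|)\qquad\text{for all }z,z',$$
*that has the following property. For Broyden's update, and also for the PSB update, there are points $z^0$ arbitrarily close to $0$ such that Algorithm 1, applied to $\varphi=\nabla f$ with $M^0=\nabla^2f(z^0)=\nabla^2f(0)$, reaches after finitely many steps an iterate at which (2.2) has no solution.*

We shall first prescribe the steps and the matrices, and then construct $f$. Let $e_1,e_2$ be the canonical basis, and put
$$J:=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad b:=Je_1=\begin{pmatrix}1\\1\end{pmatrix}.$$
For $u=u(\alpha):=(\cos\alpha,\sin\alpha)$, write $u^\perp:=(-\sin\alpha,\cos\alpha)$. If $s=\sigma u$ with $\sigma\ne0$ and $y-Ms=\sigma v$, the updated matrix is $M+U(v,u)$, where
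$$U(v,u):=vu^t+\nu\,\langle v,u^\perp\rangle\,u\,(u^\perp)^t. \tag{3.1}$$
Here $\nu=0$ for Broyden's update and $\nu=1$ for PSB.

Given $M$, unit vectors $u,u'$ and a small real number $\mu$, the linear equations
$$M'=M+U(v,u),\qquad v=-\mu M'u' \tag{3.2}$$
have a unique solution $(M',v)$. It is analytic in the data, and $v=-\mu Mu'+O(\mu^2)$. For $\mu\ne0$ we call the passage from $M$ to $M'$ a *move from $u$ to $u'$ with ratio $\mu$*.

To interpret a move, put $s=\sigma u$, $s'=\mu\sigma u'$, $p=-Ms$ and $p'=-M's'$. Then $p'=\sigma v$ and
$$p'-p=M's, \tag{3.3}$$
and $M'$ is the update of $M$ for the pair $(s,p'-p)$. Thus a chain of moves through invertible matrices is a run of the algorithm for any mapping that takes the values $p,p',\dots$ at points separated by the steps $s,s',\dots$

Let $\mathcal A$ be the affine space of matrices with $Me_1=b$, required to be symmetric if $\nu=1$. Define
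$$(Q,\theta_*):=(2\,b\,e_2^t,\ 2)\ \text{ if }\nu=0,\qquad (Q,\theta_*):=(4\,e_2e_2^t,\ 3/16)\ \text{ if }\nu=1 .$$
The segment $\Sigma:=\{J-\theta Q\ ;\ 0\le\theta\le\theta_*\}$ lies in $\mathcal A$. On $\Sigma$ the determinant equals $1$ if $\nu=0$, and belongs to $[1/4,1]$ if $\nu=1$.

The next lemma gives a cycle of four moves that shifts the matrix along $\Sigma$ by an amount of order $a^2$, while the secant errors are only of order $a$.

**LEMMA 3.1.** *For $M\in\mathcal A$ near $\Sigma$ and small $a>0$, there are $\tau_0,\dots,\tau_3$ with $1/2\le|\tau_i|\le10$ and $\tau_1=\tau_2=1$ that have the following property. Put $(\alpha_0,\dots,\alpha_4):=(0,a,a,0,0)$ and $u_i:=u(\alpha_i)$. Starting from $M_0=M$, let $M_{i+1}$ result from the move from $u_i$ to $u_{i+1}$ with ratio $a\tau_i$. Then, uniformly in $M$,*
$$M_4\in\mathcal A,\qquad M_4=M-a^2Q+O(a^3),\qquad M_i=M+O(a),\qquad (M_{i+1}-J)u_i=O(a).$$

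*Proof.* Fix $\tau_1=\tau_2=1$ and let $\tau_0,\tau_3$ range over a bounded set. Let $v_i$ be the vector $v$ in the move with index $i$. Then $M_i=M+O(a)$ and $v_i=-a\tau_ib+O(a^2)$. Since $(M-J)e_1=0$ and $u_i=e_1+O(a)$, the last estimate of the lemma follows.

By (3.1),
$$M_{i+1}e_1-M_ie_1=v_i\cos\alpha_i-\nu\langle v_i,u_i^\perp\rangle\,u_i\sin\alpha_i=-a\tau_ib+O(a^2). \tag{3.4}$$
Put $\ell(x):=x_2-x_1=\det(b,x)$ and $\Delta:=\det M=\ell(Me_2)$. As $\ell(b)=0$, relation (3.4) gives $\ell(M_ie_1)=O(a^2)$. The second equation in (3.2) then gives
$$\ell(v_i)=-a\tau_i\alpha_{i+1}\Delta+O(a^3).$$
We also have $\langle v_i,u_i^\perp\rangle=-a\tau_i+O(a^2)$ and $\ell(u_i)=-1+O(a)$. Applying $\ell$ to the middle expression in (3.4), we obtain
$$\ell(M_{i+1}e_1-M_ie_1)=-a\tau_i(\alpha_{i+1}\Delta+\nu\alpha_i)+O(a^3).$$
Summation over $i$ yields
$$a^{-1}\langle M_4e_1-b,e_1\rangle=-(\tau_0+\tau_3+2)+O(a),$$
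$$a^{-2}\,\ell(M_4e_1-b)=-\big((\tau_0+1)\Delta+2\nu\big)+O(a).$$

The two left-hand sides therefore extend analytically to $a=0$. There they are affine in $(\tau_0,\tau_3)$, with an invertible linear part, and they vanish at
$$\tau_0=-1-2\nu/\Delta,\qquad\tau_3=-1+2\nu/\Delta .$$
For $M\in\Sigma$, both numbers have absolute value in $[1,9]$. By the implicit function theorem and compactness of $\Sigma$, for $M$ near $\Sigma$ and small $a$ there are nearby values for which $M_4e_1=b$. Since $U$ is symmetric when $\nu=1$, we get $M_4\in\mathcal A$.

It remains to compute the second column. If $\nu=0$, then
$$(M_4-M)e_2=(v_1+v_2)\sin a=-2a^2b+O(a^3).$$
If $\nu=1$, then $M_4-M$ is symmetric and annihilates $e_1$, so it is a multiple of $e_2e_2^t$. By (3.1) the coefficient is
$$\sum_{i=1}^2\big(\langle v_i,e_2\rangle+\langle v_i,u_i^\perp\rangle\cos a\big)\sin a=-4a^2+O(a^3).\qquad\square$$

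**Proof of Theorem 3.1.** In a)–c) we fix $\nu$ and build one run whose first step has an arbitrarily small length $\rho_0$. No constant depends on $\rho_0$.

a) *Reaching the end of $\Sigma$.* Start from $M^0=J$ and $s^0=\rho_0e_1$, and perform successive cycles of Lemma 3.1. Let $\rho_i$ be the length of the first step of cycle $i$. As parameter of that cycle take
$$a_i:=\max\{a\in(0,1]\ ;\ a\le\omega(a^4\rho_i)\}.$$
This set is not empty, for otherwise $\omega(t)<(t/\rho_i)^{1/4}$ on $(0,\rho_i]$ and $\omega$ would be admissible. By continuity, $a_i=\omega(a_i^4\rho_i)\le\omega(\rho_0)$. Lemma 3.1 gives
$$\tfrac14a_i^4\rho_i\le\rho_{i+1}\le100\,a_i^4\rho_i,$$
and hence, by concavity,
$$\tfrac14a_i\le\omega(\rho_{i+1})\le100\,a_i. \tag{3.5}$$

We stop as soon as $\theta:=\sum a_i^2\ge\theta_*$. Up to that point the matrix at the end of a cycle is $J-\theta Q+O(\omega(\rho_0))$. Thus Lemma 3.1 remains applicable when $\rho_0$ is small.

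We claim that the process stops. For $t\in[\rho_{i+1},\rho_i]$ we have $\omega(t)^4\le4t/\rho_i$. Indeed, if $t\ge a_i^4\rho_i$ this follows from the maximality of $a_i$, and otherwise it follows from $\omega(t)^4\le a_i^4\le4\rho_{i+1}/\rho_i$. Put $w:=\omega(\rho_i)\le1/3$. Treating separately the points above and below $w^4\rho_i$, we obtain
$$\int_{\rho_{i+1}}^{\rho_i}\frac{\omega(t)^2\,dt}{t\log(1/\omega(t))}\le\frac{w^2}{\log(1/w)}\log\frac1{w^4}+\int_0^{w^4\rho_i}2\Big(\frac t{\rho_i}\Big)^{1/2}\frac{dt}t=8\,\omega(\rho_i)^2 .$$
If the process never stopped, we would have $\rho_i\to0$ and $\sum a_i^2\le\theta_*$. By (3.5) and the last inequality, $\omega$ would then be admissible. This proves the claim.

The final matrix is $M_*+O(\omega(\rho_0))$, where $M_*:=J-\theta_*Q$.

b) *Making the matrix singular.* Perform one more move, from $e_1$ to a unit vector $u=u(\alpha)$ chosen below. Its ratio is the parameter $a_i$ of the last cycle. Denote the resulting matrix and step by $M^m$ and $s^m=\sigma u$. All of $M^0,\dots,M^m$ are invertible and uniformly bounded. By Lemma 3.1 and (3.5), for $k<m$,
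$$\|(M^{k+1}-J)s^k\|\le C\omega(\|s^k\|)\|s^k\|,\qquad\|s^{k+1}\|\le C\omega(\rho_0)\|s^k\|. \tag{3.6}$$

Put $p^k:=-M^ks^k$ for $k\le m$, and
$$p^{m+1}:=p^m+Js^m=\sigma(J-M^m)u .$$
The update for the pair $(s^m,Js^m)$ is $M^{m+1}=M^m+U((J-M^m)u,u)$. It satisfies $M^{m+1}u=Ju$.

First replace $M^m$ by $M_*$, and write $T=\tan\alpha$.

- If $\nu=0$, then $M^{m+1}=J-4\cos\alpha\;b\,(u^\perp)^t$, with determinant $1+4T/(1+T^2)$. This is negative at $T=-1$ and positive at $T=-1/5$. On the arc between these values, $(J-M_*)u=4\sin\alpha\;Je_1$ and $Ju$ are linearly independent.
- If $\nu=1$, then $M^{m+1}=J-\frac34\cos^2\alpha\;u^\perp(u^\perp)^t$, with determinant $1-\frac34(1+2T+2T^2)/(1+T^2)^2$. This is positive at $T=1/10$ and negative at $T=1/2$. On the arc between these values, $(J-M_*)u=\frac34\sin\alpha\;e_2$ and $Ju$ are linearly independent.

The true $M^m$ depends continuously on $u$ and equals $M_*+O(\omega(\rho_0))$, uniformly in $u$. For small $\rho_0$, the sign change and the linear independence therefore persist. Choose $u$ on the arc with $\det M^{m+1}=0$. The range of $M^{m+1}$ is then the line spanned by $Ju$, and this line does not contain $p^{m+1}$. So the equation $p^{m+1}+M^{m+1}d=0$ has no solution.

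c) *Placing the iterates.* Define $z^0,\dots,z^{m+1}$ by $z^m:=J^{-1}p^m$ and $z^{k+1}=z^k+s^k$. Put $r^k:=p^k-Jz^k$. Then $r^m=r^{m+1}=0$, and the points $z^m,z^{m+1}$ are nonzero and of norm $O(\|s^m\|)$.

By (3.3), $r^{k+1}-r^k=(M^{k+1}-J)s^k$ for $k<m$. Summing backwards and using (3.6), we get for $k<m$ and small $\rho_0$
$$\|r^k\|\le C\omega(\|s^k\|)\|s^k\|,\qquad\|z^k+s^k\|\le\|s^k\|/10. \tag{3.7}$$
For $k<m$, let $B_k$ be the closed ball with center $z^k$ and radius $\|s^k\|/4$. By (3.6) and (3.7), these balls are pairwise disjoint and contain none of $0,z^m,z^{m+1}$. The balls and the iterates all lie in a compact subset of $\{0<\|z\|\le2\rho_0\}$.

d) *Construction of $f$.* Build infinitely many runs, with $\nu=0$ and $\nu=1$ alternately. Let $\rho_0$ decrease so fast that the runs occupy disjoint annuli. Let $\chi$ be a smooth function, equal to $1$ near $0$ and supported in the ball of radius $1/4$. Put
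$$f(z):=\tfrac12\langle Jz,z\rangle+\sum_{\text{runs}}\ \sum_{k<m}\chi\Big(\frac{z-z^k}{\|s^k\|}\Big)\langle r^k,z-z^k\rangle .$$

By (3.7), the term attached to $B_k$ has $C^2$ norm at most $C\omega(\|s^k\|)$. Its Hessian has Lipschitz constant at most $C\omega(\|s^k\|)/\|s^k\|$. By concavity, this Hessian varies between $z$ and $z'$ by at most
$$C\omega(\|s^k\|)\min\big(1,\|z-z'\|/\|s^k\|\big)\le C\omega(\|z-z'\|).$$
The supports are disjoint. Hence the series converges in $C^2$, and at most two terms contribute to $\nabla^2f(z)-\nabla^2f(z')$. This proves the required continuity estimate.

We have $\nabla f(0)=0$ and $\nabla^2f(0)=J$, and $f$ is strongly convex if the first $\rho_0$ is small. In each run, $\nabla f(z^k)=p^k$ for $k\le m+1$ and $\nabla^2f(z^0)=J$. So the algorithm started at $(z^0,J)$ follows the prescribed run, and by b) it has no step at $z^{m+1}$. □

**COROLLARY 3.1.** *Fix a modulus $\omega$, and use either Broyden's update or, for symmetric Jacobians, the PSB update. Algorithm 1 is locally well defined and superlinearly convergent at every semi-stable and hemi-stable solution of every problem with $C^1$ data satisfying (2.7) if and only if $\omega$ is admissible. In particular, [2, Theorem 2.3] is false for general $C^1$ mappings.*

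**REMARK 3.1.** (i) The failure does not depend on exact singularity. In b), let $u$ approach a zero of $\det M^{m+1}$ through points where this determinant is not zero. The limit of $p^{m+1}$ is outside the range of the limit matrix, so the length of the next step tends to infinity. We can thus arrange that $\|z^{m+2}\|>1$ in every run. By continuity, this jump then occurs for an open set of starting points around each $z^0$.

(ii) We do not know whether admissibility is necessary for the BFGS update.

## 4. Extension to data that are differentiable at one point

Theorem 3.1 exploits the accumulation of small errors in the matrix. The following method avoids accumulation by always updating the initial matrix. It uses an earlier iterate whose direction agrees with that of the new step.

**Algorithm 2.**

0) Choose $z^0$ and $M^0$. Compute $z^1$ as in Algorithm 1, and set $k\leftarrow1$.

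1) If $z^k$ solves (2.1), stop. Otherwise, for each $j<k$, put
$$s_j:=z^k-z^j,\qquad y_j:=\varphi(z^k)-\varphi(z^j),\qquad M_j:=M^0+\frac{(y_j-M^0s_j)\,s_j^t}{\|s_j\|^2},$$
and take any solution $d_j$ of (2.2) for $(z^k,M_j)$ with $\|d_j\|\le r$.

2) Choose $j<k$ minimizing
$$m_{j,k}+\frac1{j+1},\qquad\text{where}\quad m_{j,k}:=\left\|\frac{d_j}{\|d_j\|}-\frac{s_j}{\|s_j\|}\right\|.$$
Put $z^{k+1}:=z^k+d_j$, increase $k$, and return to 1).

This is a Newton type algorithm in the sense of [2], and it evaluates $\varphi$ only at the iterates.

**THEOREM 4.1.** *Let $\bar z$ be semi-stable and hemi-stable, and assume only that $\varphi$ is differentiable at $\bar z$. For each small $r>0$ there is $\varepsilon>0$ such that, if $t_0+\|M^0-J\|\le\varepsilon$, then Algorithm 2 is well defined and $z^k\to\bar z$ superlinearly.*

*Proof.* Take $\varepsilon$ with $\varepsilon+3\eta(\varepsilon)\le\varepsilon_0$, where $\varepsilon_0$ comes from Lemma 2.1. Suppose that $t_{i+1}\le t_i/2$ for $i<k$; for $k=1$ this holds by that lemma. For $j<k$ we then have $\|s_j\|\ge t_j/2$, and
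$$\|(M_j-J)s_j\|=\|y_j-Js_j\|\le\eta(t_j)(t_j+t_k)\le3\eta(t_j)\|s_j\| .$$
On the orthogonal complement of $s_j$, the matrix $M_j$ agrees with $M^0$. Hence
$$\|M_j-J\|\le\|M^0-J\|+3\eta(t_j)\le\varepsilon_0 .$$
By Lemma 2.1, each $d_j$ exists and
$$\xi_{j,k}:=\|z^k+d_j-\bar z\|/t_k\le1/2 .$$
In particular $d_j\ne0$. By induction the algorithm is well defined and $t_{k+1}\le t_k/2$ for all $k$.

Next, we have
$$\|(M_j-J)d_j\|\le\big(\varepsilon_0m_{j,k}+3\eta(t_j)\big)\|d_j\|,\qquad\|d_j\|\le3t_k/2 .$$
Since $c_2\varepsilon_0\le1/12$, inequality (2.4) gives
$$\xi_{j,k}\le\tfrac14m_{j,k}+11c_2\,\eta(t_j). \tag{4.1}$$

Put $w^k:=(\bar z-z^k)/t_k$. For nonzero vectors, $\|\,x/\|x\|-x'/\|x'\|\,\|\le2\|x-x'\|/\|x'\|$. Thus $d_j/\|d_j\|$ is within $2\xi_{j,k}$ of $w^k$, and $s_j/\|s_j\|$ is within $2t_k/t_j\le2^{1+j-k}$ of $w^j$. Combining these bounds with (4.1), we get
$$m_{j,k}\le2\big(\|w^k-w^j\|+2^{1+j-k}+22c_2\,\eta(t_j)\big). \tag{4.2}$$

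Fix an integer $l\ge1$. For all but finitely many $k$, there is $j$ with $l\le j\le k-l$ and $\|w^k-w^j\|\le1/l$. Indeed, otherwise we could extract infinitely many indices violating this property, all at least $l$ and spaced at least $l$ apart. The corresponding unit vectors would have mutual distances greater than $1/l$, which is impossible.

By (4.2), the upper limit as $k\to\infty$ of the minimum in step 2) is therefore at most
$$2\big(1/l+2^{1-l}+22c_2\eta(t_l)\big)+1/(l+1).$$
Letting $l\to\infty$ shows that this minimum tends to $0$. So the selected index $j=j(k)$ satisfies $j(k)\to\infty$ and $m_{j(k),k}\to0$. By (4.1), $t_{k+1}/t_k=\xi_{j(k),k}\to0$. □

**REMARK 4.1.** Algorithm 2 stores all the iterates and solves $k$ subproblems at iteration $k$, and no explicit rate is claimed. Its purpose is to show that the values of $\varphi$ at the iterates already suffice for superlinear convergence, under weaker smoothness than in [2, Theorem 2.2].

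## 5. Application to structured variational inequalities and nonlinear programming

Let $F:\mathbb R^n\to\mathbb R^n$ be $C^1$ and let $g:\mathbb R^n\to\mathbb R^p$ be $C^2$. Given $I\subset\{1,\dots,p\}$, let $N_1$ be the normal cone mapping of $K_1:=\{\lambda\ ;\ \lambda_i\ge0,\ i\in I\}$. Following [2, Section 5], we consider
$$F(x)+g'(x)^t\lambda=0,\qquad g(x)\in N_1(\lambda). \tag{5.1}$$
This is (2.1) with $z=(x,\lambda)$, $K=\mathbb R^n\times K_1$ and $\varphi(z)=(F(x)+g'(x)^t\lambda,\,-g(x))$. Put
$$H(x,\lambda):=F'(x)+\sum_i\lambda_i\nabla^2g_i(x),\qquad\bar H:=H(\bar x,\bar\lambda).$$

Only this block of the Jacobian is approximated. Accordingly, $\mathcal M$, $\mathcal K$ and $h$ now concern $n\times n$ matrices, with $H$ and $\bar H$ in place of $\varphi'$ and $J$.

**Algorithm 3.**

0) Choose $(x^0,\lambda^0)$ and $M^0\in\mathcal M$; set $k\leftarrow0$.

1) If $(x^k,\lambda^k)$ solves (5.1), stop. Otherwise take any solution $(s^k,\lambda^{k+1})$ of
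$$F(x^k)+M^ks^k+g'(x^k)^t\lambda^{k+1}=0,\qquad g(x^k)+g'(x^k)s^k\in N_1(\lambda^{k+1})$$
with $\|(s^k,\lambda^{k+1}-\lambda^k)\|\le r$. Put $x^{k+1}:=x^k+s^k$.

2) Compute $M^{k+1}$ from (2.5) with
$$y^k:=F(x^{k+1})-F(x^k)+\big(g'(x^{k+1})-g'(x^k)\big)^t\lambda^{k+1}.$$
Increase $k$ and return to 1).

In this section $t_k:=\|x^k-\bar x\|$ is the primal error.

**THEOREM 5.1.** *Let $(\bar x,\bar\lambda)$ be a semi-stable and hemi-stable solution of (5.1). Assume that*
$$\|F'(x)-F'(\bar x)\|+\sum_i\|\nabla^2g_i(x)-\nabla^2g_i(\bar x)\|=O(\omega(\|x-\bar x\|)) \tag{5.2}$$
*for an admissible modulus $\omega$. For each small $r>0$, if $(x^0,\lambda^0,M^0)$ is close enough to $(\bar x,\bar\lambda,\bar H)$, then Algorithm 3 is well defined, and*
$$\sum_k(t_{k+1}/t_k)^2\le C\big(\|M^0-\bar H\|^2+\Omega(t_0)\big),\qquad\|\lambda^{k+1}-\bar\lambda\|=o(t_k).$$
*In particular $x^k\to\bar x$ superlinearly.*

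*Proof.* Step 1) is problem (2.2) with the matrix
$$\begin{pmatrix}M^k&g'(x^k)^t\\-g'(x^k)&0\end{pmatrix}.$$
Suppose that $(z^k,M^k)$ is in a sufficiently small neighbourhood of $(\bar z,\bar H)$. By Lemma 2.1, the step exists and $\|z^{k+1}-\bar z\|\le\|z^k-\bar z\|/2$. The vector on the right of (2.3) is $(y^k-M^ks^k,\ O(\|s^k\|^2))$. Hence
$$t_{k+1}+\|\lambda^{k+1}-\bar\lambda\|\le C\big(\|y^k-M^ks^k\|+\|s^k\|^2\big). \tag{5.3}$$

We have $y^k=\psi^ks^k$, where
$$\psi^k:=\int_0^1H(x^k+\sigma s^k,\lambda^{k+1})\,d\sigma\in\mathcal K .$$
Both $\psi^k$ and $M^k$ are close to $\bar H$. In a small enough neighbourhood, the right-hand side of (5.3) is therefore at most $\|s^k\|/3\le(t_k+t_{k+1})/3$. It follows that
$$t_{k+1}+\|\lambda^{k+1}-\bar\lambda\|\le t_k/2 .$$
In particular the algorithm terminates at the solution if $t_k=0$.

By (5.2) and $t=O(\omega(t))$, we now have $\|\psi^k-\bar H\|\le C\omega(t_k)$. Lemma 2.2 shows that $M^{k+1}$ exists and that (2.8) holds, with $V_k:=D(\bar H,M^k)$ and $\delta_k:=\|M^{k+1}-M^k\|$. Substituting $y^k=M^{k+1}s^k$ in (5.3), we obtain
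$$t_{k+1}+\|\lambda^{k+1}-\bar\lambda\|\le C(\delta_k+t_k)\,t_k, \tag{5.4}$$
which implies (2.9).

Lemma 2.3 then gives
$$\|M^{k+1}-\bar H\|^2+\sum_{i\le k}\big(\delta_i^2+(t_{i+1}/t_i)^2\big)\le C\big(\|M^0-\bar H\|^2+\Omega(t_0)\big).$$
For sufficiently accurate initial data, this keeps $M^{k+1}$ in the required neighbourhood, so the argument applies at every step by induction. Finally $\delta_k\to0$, and (5.4) gives the estimate for the multipliers. □

Consider now the nonlinear program
$$\min f(x)\ ;\quad g_i(x)\le0\ \ (i\in I),\qquad g_i(x)=0\ \ (i\notin I), \tag{5.5}$$
with $C^2$ data. Its optimality system is (5.1) with $F=\nabla f$. For symmetric $M^k$, Algorithm 3 is quasi-Newton successive quadratic programming.

The weak second-order sufficient condition requires $\langle\bar Hd,d\rangle>0$ for each nonzero critical direction $d$. These are the directions that satisfy the linearized active constraints and $\langle\nabla f(\bar x),d\rangle=0$. We use the following result of Bonnans [2, Section 6] (see also [11]): if a local solution has a unique multiplier and satisfies this condition, then $(\bar x,\bar\lambda)$ is semi-stable and hemi-stable.

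**THEOREM 5.2.** *Fix a modulus $\omega$, and use either Broyden's update or the PSB update in Algorithm 3. The following are equivalent.*

(a) *The modulus $\omega$ is admissible.*

(b) *Let $\bar x$ be any local solution of any problem (5.5) that has a unique multiplier $\bar\lambda$ and satisfies (5.2) and the weak second-order sufficient condition. Then, for each small $r>0$ and all initial data close enough to $(\bar x,\bar\lambda,\bar H)$, Algorithm 3 is well defined and $x^k\to\bar x$ superlinearly.*

*Proof.* Theorem 5.1 and the result just quoted show that (a) implies (b).

If (a) fails, take the function $f$ of Theorem 3.1 and no constraints. The hypotheses in (b) hold at $\bar x=0$, and Algorithm 3 coincides with Algorithm 1. It breaks down with $M^0=\bar H$ from points arbitrarily close to $\bar x$, so (b) fails. □

**REMARK 5.1.** That primal superlinear convergence does not require linear independence of the active gradients is known from [8]. What Theorem 5.2 adds is the exact smoothness condition. When $\bar H$ is positive definite, the implication from (a) to (b) also holds for BFGS, by Theorem 5.1.

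## REFERENCES

[1] Aragón Artacho FJ, Belyakov A, Dontchev AL, López M (2014) Local convergence of quasi-Newton methods under metric regularity. Comput Optim Appl 58: 225-247

[2] Bonnans JF (1994) Local analysis of Newton-type methods for variational inequalities and nonlinear programming. Appl Math Optim 29: 161-186

[3] Broyden CG, Dennis JE, Moré JJ (1973) On the local and superlinear convergence of quasi-Newton methods. J Inst Math Appl 12: 223-245

[4] Byrd RH, Nocedal J (1989) A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J Numer Anal 26: 727-739

[5] Cibulka R, Dontchev AL, Kruger AY (2018) Strong metric subregularity of mappings in variational analysis and optimization. J Math Anal Appl 457: 1247-1282

[6] Dennis JE, Moré JJ (1974) A characterization of superlinear convergence and its application to quasi-Newton methods. Math Comp 28: 549-560

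[7] Dennis JE, Walker HF (1981) Convergence theorems for least-change secant update methods. SIAM J Numer Anal 18: 949-987

[8] Fernández D, Izmailov AF, Solodov MV (2010) Sharp primal superlinear convergence results for some Newtonian methods for constrained optimization. SIAM J Optim 20: 3312-3334

[9] Fletcher R (1991) A new variational result for quasi-Newton formulae. SIAM J Optim 1: 18-21

[10] Grzegórski SM (1985) Orthogonal projections on convex sets for Newton-like methods. SIAM J Numer Anal 22: 1208-1219

[11] Izmailov AF, Solodov MV (2014) Newton-type methods for optimization and variational problems. Springer, Cham

[12] Josephy NH (1979) Newton's method for generalized equations; Quasi-Newton methods for generalized equations. Technical Summary Reports 1965 and 1966, Mathematics Research Center, University of Wisconsin-Madison

[13] Kanamori T, Ohara A (2013) A Bregman extension of quasi-Newton updates I: an information geometrical framework. Optim Methods Softw 28: 96-123

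[14] Lin D, Ye H, Zhang Z (2021) Explicit superlinear convergence rates of Broyden's methods in nonlinear equations. arXiv:2109.01974

[15] Mohammadi A, Mordukhovich BS, Sarabi ME (2019) Stability of KKT systems and superlinear convergence of the SQP method under parabolic regularity. arXiv:1910.06894

[16] Nurkanović A (2026) Local convergence results for sequential quadratic programming with complementarity constraints. arXiv:2604.18192

[17] Rodomanov A, Nesterov Y (2022) Rates of superlinear convergence for classical quasi-Newton methods. Math Programming 194: 159-190

[18] Sarabi ME (2020) Primal superlinear convergence of SQP methods in piecewise linear-quadratic composite optimization. arXiv:2007.06187
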